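# A short proof of the iteration bound for a full-Newton step infeasible interior-point method based on parametric kernel functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bouali analysed a full-Newton step infeasible interior-point method for linear optimization whose feasibility step comes from a kernel function with parameter $p\in[0,1]$. We give a short, self-contained proof of its iteration bound, with the same algorithm and parameters. The kernel direction is a Newton direction whose centering equation is damped coordinate by coordinate, so one estimate covers both feasibility and centering steps. Suppose that the starting point dominates an optimal solution, and let $L$ be the logarithm of the required error reduction. Then each main iteration needs at most two centering steps, and for $L\ge1$ there are at most $17\sqrt2\,nL$ steps in all. For $0\le L<1$ the bound holds with an additive constant, which cannot be dropped.

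**Keywords** Linear optimization, Infeasible interior-point method, Full-Newton step, Kernel function, Iteration bound

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the linear optimization problem

$$(\mathrm P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$(\mathrm D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Roos [10] introduced an infeasible interior-point method (IIPM) for this pair that takes only full steps. Each main iteration consists of a feasibility step and a few centering steps. Other feasibility steps were proposed in [3, 6, 7]. Bouali [1] derived one from a family of kernel functions and stated the bound

$$17\sqrt2\,nL,\qquad L:=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon},\tag{1}$$

on the total number of steps. Here $r_b^0,r_c^0$ are the initial residuals, $\varepsilon$ is the accuracy, and some optimal solution is assumed to satisfy $\|x^*+s^*\|_\infty\le\zeta$. The proof uses a series of inequalities for powers, a convexity lemma, a quadratic convergence theorem, and estimates from [10] for the central paths of perturbed problems.

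The simplest related analysis that we know is that of Roos [11], which concerns a different direction and has no centering steps. It rests on a special lemma for the new proximity and on estimates for the intersection point of two affine spaces. Kheirfam [4] applies those estimates to another direction. Lee and Yun [5] treat a whole class of directions for complementarity problems, and quote a separate analysis for the centering steps. In [1, 4, 5], positivity of the new iterate is proved by a continuity argument in the step length.

We prove (1) under the same assumption on $\zeta$, for all $p\in[0,1]$ and $L\ge1$. For $0\le L<1$, where (1) can be smaller than one step, we prove it with an additive constant. The main point is that the feasibility and centering steps belong to one family, which is controlled by one identity and two short lemmas. The kernel function enters only through the inequality $z^p\le1+z$. Positivity follows from the signs of a sum and a product, and quadratic convergence is a special case of the estimate for the feasibility step. No convexity lemma, intersection point, continuity argument or property of the central path is needed. The only outside fact used is that optimal solutions are complementary.

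The individual tools are classical. Comparing the iterate and the step with the segment from an optimal solution to the starting point goes back to the early IIPMs; see Mizuno [8] and Wright [13, Chapter 6], and also [5]. The quantity $\gamma$ in Lemma 2 appears in [11]. The sum and difference of the scaled directions are used as in Darvay [2], and Lemma 2 extends the product estimate of Mizuno, Todd and Ye [9]. Proximity is bounded through the relative error in the products $x_is_i$, as in [4, 5]. Our contribution is the common treatment of the two steps, with constants good enough for the parameters of [1].

Section 2 recalls the Newton step. Section 3 describes the algorithm and proves the two lemmas. Section 4 applies them to each kind of step, Section 5 derives the iteration bound, and Section 6 notes other directions covered by the proof.

## 2. The feasible Newton step

Products, quotients, powers and inequalities of vectors are taken componentwise. We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm.

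Feasible solutions of (P) and (D) are optimal exactly when $xs=0$. Interior-point methods aim instead at $xs=\mu e$ with $\mu>0$. At a point with $x,s>0$, the Newton step for this equation, called a *centering step*, is given by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs.\tag{2}$$

The matrix of this system is nonsingular. Indeed, a solution of the homogeneous system has $\Delta x^T\Delta s=0$ and $\Delta s=-s\Delta x/x$. Hence $\Delta x=\Delta s=0$, and $\Delta y=0$ because $A$ has rank $m$.

Proximity is measured, as in [12], by

$$\delta(x,s;\mu):=\tfrac12\|v-v^{-1}\|,\qquad v:=\sqrt{xs/\mu}.$$

## 3. The infeasible full-Newton step method

### 3.1. Perturbed problems

Throughout, we assume that (P) and (D) have an optimal solution $(x^*,y^*,s^*)$ and that $\zeta>0$ satisfies

$$\|x^*+s^*\|_\infty\le\zeta.\tag{3}$$

The starting point is $(\zeta e,0,\zeta e)$, with residuals $r_b^0:=b-\zeta Ae$ and $r_c^0:=c-\zeta e$. For $0<\nu\le1$, the perturbed problems of [10] have the equality constraints

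$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0.\tag{4}$$

We call $(x,y,s)$ *strictly $\nu$-feasible* if it satisfies (4) and $x,s>0$. The parameter $\mu$ always equals $\nu\zeta^2$. The starting point is strictly $1$-feasible and has $\delta=0$.

### 3.2. The algorithm

The kernel functions of [1] have derivative $\psi_p'(z)=z^p-z^{p-1}$. The *feasibility step* that they induce is the solution of

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\psi_p'(v)=\mu v^p(e-v).\tag{5}$$

**Algorithm 1** (Bouali [1]). The input is $p\in[0,1]$, $\theta\in(0,1)$ and $\zeta,\tau,\varepsilon>0$. Set $(x,y,s):=(\zeta e,0,\zeta e)$, $\nu:=1$ and $\mu:=\zeta^2$. While

$$\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\ge\varepsilon,\tag{6}$$

perform the following *main iteration*.

1. Add the solution of (5) to $(x,y,s)$.
2. Multiply $\nu$ and $\mu$ by $1-\theta$.
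3. While $\delta(x,s;\mu)>\tau$, add the solution of (2) to $(x,y,s)$.

Each feasibility or centering step counts as one *inner iteration*. The parameters chosen in [1] are

$$\tau=\frac1{16},\qquad \theta=\frac{0.462}{2\sqrt2\,n},\qquad\text{so that}\quad 6n<\frac1\theta<6.13\,n.\tag{7}$$

### 3.3. Two technical lemmas

For $t\in[0,1)$ and $\lambda\in[0,1]^n$, consider the system

$$A\Delta x=t\nu r_b^0,\qquad A^T\Delta y+\Delta s=t\nu r_c^0,\qquad s\Delta x+x\Delta s=\lambda(\mu e-xs).\tag{8}$$

The centering step is the case $t=0$, $\lambda=e$. Since $\mu e-xs=\mu(e+v)(e-v)$, the feasibility step is the case

$$t=\theta,\qquad \lambda=\frac{v^p}{e+v}.$$

This $\lambda$ lies in $[0,1]^n$ because $z^p\le\max\{1,z\}\le1+z$ for $z>0$. (An equivalent inequality occurs in [1, Lemma 8].)

In the rest of this section, $(x,y,s)$ is strictly $\nu$-feasible, $\delta:=\delta(x,s;\mu)$, and $(x^+,y^+,s^+)$ is obtained by adding the solution of (8). The new point satisfies (4) with $\nu^+:=(1-t)\nu$ in place of $\nu$. Put

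$$\mu^+:=(1-t)\mu,\qquad w:=\frac{x^+s^+}{\mu^+},\qquad d_x:=\frac{v\Delta x}{x},\qquad d_s:=\frac{v\Delta s}{s}.$$

The last equation of (8) becomes

$$d_x+d_s=\lambda(v^{-1}-v),\qquad\text{whence}\quad\|d_x+d_s\|\le2\delta.\tag{9}$$

Therefore $(1-t)w=(v+d_x)(v+d_s)=v^2+\lambda(e-v^2)+d_xd_s$, that is,

$$(1-t)(w-e)=te+(e-\lambda)(v^2-e)+d_xd_s.\tag{10}$$

The first lemma shows that it is enough to bound $\|w-e\|$. The second bounds the last term of (10).

**Lemma 1.** *If $\|w-e\|\le\eta<1$, then $(x^+,y^+,s^+)$ is strictly $\nu^+$-feasible and*

$$\delta(x^+,s^+;\mu^+)\le\frac{\eta}{2\sqrt{1-\eta}}.$$

*Proof.* We have $w\ge(1-\eta)e>0$. The vectors $v+d_x=vx^+/x$ and $v+d_s=vs^+/s$ have the positive product $(1-t)w$ and, by (9), the positive sum $(2e-\lambda)v+\lambda v^{-1}$. So both are positive, and $x^+,s^+>0$. Finally, $2\delta(x^+,s^+;\mu^+)=\|(w-e)/\sqrt w\|\le\eta/\sqrt{1-\eta}$. □

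**Lemma 2.** *With $\gamma:=t\,(n+\|v\|^2)/\min_iv_i$, one has*

$$\|d_xd_s\|^2\le\delta^4+(\delta+\gamma)^4.$$

*Proof.* Let $g:=\nu(\zeta e-x^*)$ and $h:=\nu(\zeta e-s^*)$. These vectors are nonnegative by (3), and

$$Ag=-\nu r_b^0,\qquad h=\nu A^Ty^*-\nu r_c^0.$$

By (4) and (8), the vectors $x-x^*-g$ and $\Delta x+tg$ lie in the null space of $A$, while $s-s^*-h$ and $\Delta s+th$ lie in its row space. Hence

$$(x-x^*-g)^T(s-s^*-h)=0,\qquad(\Delta x+tg)^T(\Delta s+th)=0.\tag{11}$$

For each $i$, the numbers $x_i^*+g_i$ and $s_i^*+h_i$ lie in $[0,\zeta]$, and one of them equals $\nu\zeta$ because $x_i^*s_i^*=0$. Their product is thus at most $\nu\zeta^2=\mu$. The first relation in (11) now gives

$$s^Tg+x^Th\le s^T(x^*+g)+x^T(s^*+h)=x^Ts+(x^*+g)^T(s^*+h)\le\mu(\|v\|^2+n).$$

Consequently the nonnegative vectors $u_x:=tvg/x=tsg/(\mu v)$ and $u_s:=tvh/s=txh/(\mu v)$ satisfy

$$\|u_x\|+\|u_s\|\le e^T(u_x+u_s)\le\gamma.$$

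The second relation in (11) says that $d_x+u_x$ and $d_s+u_s$ are orthogonal, so their sum and their difference have the same norm. Using (9), we get

$$\|d_x-d_s\|-\gamma\le\|(d_x+u_x)-(d_s+u_s)\|=\|(d_x+u_x)+(d_s+u_s)\|\le2\delta+\gamma.$$

Finally, $4d_xd_s=(d_x+d_s)^2-(d_x-d_s)^2$ is a difference of two nonnegative vectors, and $\|a^2\|\le\|a\|^2$ for every vector $a$. Thus

$$16\|d_xd_s\|^2\le\|d_x+d_s\|^4+\|d_x-d_s\|^4\le16\delta^4+16(\delta+\gamma)^4.\qquad\square$$

## 4. Analysis of the feasibility and centering steps

We keep the notation of Section 3.3 and substitute the two choices of $(t,\lambda)$.

### 4.1. The feasibility step

**Corollary 3.** *Let $\delta\le1/16$, $t=\theta\le1/(6n)$ and $\lambda\in[0,1]^n$. Then the new point is strictly $\nu^+$-feasible and $\delta(x^+,s^+;\mu^+)<1/2$.*

*Proof.* Since $|v_i-v_i^{-1}|\le\frac18<\frac{16}{15}-\frac{15}{16}$, we have

$$\tfrac{15}{16}\le v_i\le\tfrac{16}{15}\qquad(1\le i\le n).\tag{12}$$

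It follows that

$$\|v^2-e\|\le\tfrac{16}{15}\cdot2\delta\le\tfrac2{15},\qquad \delta+\gamma\le\tfrac1{16}+\tfrac16\cdot\tfrac{16}{15}\left(1+\tfrac{256}{225}\right)<\tfrac49.$$

Lemma 2 gives $\|d_xd_s\|^2\le(\frac1{16})^4+(\frac49)^4<\frac1{25}$. Also $\|\theta e\|\le\frac16$ and $1-\theta\ge\frac56$, so (10) yields

$$\|w-e\|\le\tfrac65\left(\tfrac16+\tfrac2{15}+\tfrac15\right)=\tfrac35.$$

Lemma 1 gives strict feasibility and $\delta(x^+,s^+;\mu^+)\le3/\sqrt{40}<1/2$. □

In particular, the new point lies in the neighborhood $\delta\le1/\sqrt[4]2$ used in [1].

### 4.2. The centering step

The same two lemmas give the familiar quadratic convergence of Newton's method (compare [12]).

**Corollary 4.** *Let $\delta\le1/2$, $t=0$ and $\lambda=e$. Then the new point is strictly $\nu$-feasible and $\delta(x^+,s^+;\mu)\le\delta^2$.*

*Proof.* Here $\gamma=0$, and (10) reads $w-e=d_xd_s$. By Lemma 2, we may apply Lemma 1 with $\eta=\sqrt2\,\delta^2<\frac12$. The resulting bound is at most $\eta/\sqrt2=\delta^2$. □

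## 5. Iteration bound

Let $L$ be as in (1). If $L<0$, the algorithm stops at once, so we assume $L\ge0$.

**Theorem 5.** *Assume (3), and let $p\in[0,1]$, $\tau=1/16$ and $0<\theta\le1/(6n)$. Then Algorithm 1 is well defined, all its iterates have $x,s>0$, and each main iteration contains at most two centering steps. After at most*

$$3\left\lceil\frac1\theta\left(L+\frac2{15}\right)\right\rceil\tag{13}$$

*inner iterations it stops, with $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ all less than $\varepsilon$. For the parameters (7) and $L\ge1$, the number of inner iterations is at most*

$$17\sqrt2\,n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}.$$

*Proof.* Suppose that a main iteration starts at a strictly $\nu$-feasible point with $\delta\le1/16$, as the first one does. By Corollary 3, the feasibility step gives a strictly $(1-\theta)\nu$-feasible point, with $\delta<1/2$ for the updated $\mu$. By Corollary 4, centering steps preserve strict feasibility, and at most two of them bring $\delta$ below $(1/2)^4=\tau$. By induction, this describes every main iteration.

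After $k$ main iterations we have $\nu=(1-\theta)^k$. The residuals are $\nu r_b^0$ and $\nu r_c^0$, and (12) gives $x^Ts=\mu\|v\|^2\le(\frac{16}{15})^2\nu n\zeta^2$. Since $(\frac{16}{15})^2<\exp(\frac2{15})$, the maximum in (6) is less than

$$\varepsilon\exp\left(L+\tfrac2{15}-k\theta\right).$$

The algorithm has therefore stopped once $k\theta\ge L+\frac2{15}$, which proves (13). For the parameters (7) and $L\ge1$, the number (13) is at most

$$3\cdot6.13\cdot\tfrac{17}{15}\,nL+3<21nL+3\le24nL<17\sqrt2\,nL.\qquad\square$$

**Remark 6** (the range $0\le L<1$). The count in [1] ignores rounding. Taken literally, (1) fails as $L\to0$, because the algorithm makes at least one step. An additive constant is the only correction needed: under (3) and (7), there are at most $17\sqrt2\,nL+22$ inner iterations for every $L\ge0$.

To see this, put $E:=\|v\|^2-n$. Then $E=0$ at the start, and also after a centering step, by (10) and (11). In a feasibility step,

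$$(e-\lambda)(v^2-e)=v^2-e+v^p(e-v)\le v^2-v=\tfrac12(v^2-e)+\tfrac12(v-e)^2.$$

Moreover $\|v-e\|\le2\delta$, and $d_x^Td_s\le\frac14\|d_x+d_s\|^2\le\delta^2$. Summing the coordinates of (10) shows that the new value $E^+$ satisfies

$$(1-\theta)E^+\le\tfrac16+\tfrac12E+3\delta^2.$$

So $E\le1$ is preserved, and $x^Ts\le(n+1)\mu$ throughout. We may therefore replace $2/15$ by $1/n$ in (13), which gives at most $18.4\,nL+22$ inner iterations.

## 6. Concluding remarks

The proof of Theorem 5 uses the kernel function only to check that $0\le\lambda\le e$. The theorem therefore holds, under the same assumptions, for every feasibility step of the form (8) with $t=\theta$, even if $\lambda\in[0,1]^n$ changes arbitrarily between iterations. The choice $\lambda=e$ gives the direction of Roos [10], and $\lambda=0$ gives that of Mansouri and Roos [7].

Bouali [1] suggests studying $p\ge1$. Theorem 5 remains true for the direction (5) with $1<p\le10$. Indeed, feasibility steps are taken only at points satisfying (12), and $(16/15)^{10}<2$, so $v^p\le e+v$ at those points.
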